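# Learning a Spectrally Bounded Interconnection from Sublinear Data Cannot Beat Randomized Decentralized Linear Control in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of discrete-time linear subsystems of finitely many known types, coupled by a constant symmetric matrix of which only spectral bounds are known. We compare two classes of controllers by their worst-case mean-square $\ell_2$-gain. The first contains all centralized, nonlinear, adaptive and randomized controllers that receive $o(k)$ exact samples of the interconnection, where $k$ is the number of subsystems of each type. The second contains local linear controllers that use no interconnection data and share only a random schedule drawn in advance. We prove that the two optimal gains coincide as $k\to\infty$, and that local dissipation inequalities certify this value arbitrarily closely. A version with noisy local data covers bounded families of state-feedback subsystems. Finally, a single growth rate decides whether the optimal gain is finite. When this rate exceeds one, every deterministic controller with $o(k)$ samples has a gain exponential in $k$.

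## I. Introduction

Controllers for large interconnected systems must often be designed without a reliable model of the interconnection. Dissipativity theory [2], [3] addresses this by imposing an energy inequality at the ports of each subsystem and adding up the inequalities; see [4] for discrete time. Together with quadratic descriptions of noisy data [5], it leads to data-driven designs for networks [1], [6]. Compositional data-driven designs also exist for infinite networks [7].

Nakano et al. [1] treat the case in which the local dynamics and a symmetric interconnection matrix are both unknown. Their stability conditions are sufficient, and they use at least as many interconnection samples as a subsystem has neighboring outputs. Their comparison with centralized design is numerical. This leaves two basic questions. How much is lost by using decentralized, linear, dissipativity-based controllers? How many interconnection samples are needed before such data become useful?

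One would expect a large loss. Nonlinear feedback brings no advantage in induced gain for a known linear plant [8], or against certain unstructured dynamic uncertainties [9]. A constant matrix, however, can be learned during operation, and nonlinear dynamic feedback is strictly more powerful against constant uncertainty [10]; see also [11]. Learning is known to have an exponential cost on particular high-dimensional examples [12], but those bounds do not identify the best controller for given subsystems.

We show that, when the prior knowledge consists of spectral bounds, the loss vanishes in large networks. Throughout, the interconnection and the disturbances are fixed before the controller makes its random choices. Our contributions are the following.

- For finitely many known types of multivariable subsystems with output feedback, centralized controllers with $o(k)$ interconnection samples have asymptotically the same optimal gain as randomly scheduled local linear controllers with no samples (Theorem 1).
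- This gain is the infimum of the gains certified by local multi-step dissipation inequalities with a common quadratic supply rate (Theorem 2).
- For bounded families of state-feedback subsystems without port feedthrough, any size-independent gain of deterministic centralized controllers with $o(k)$ samples can be approached from local data alone. The required accuracy is explicit and independent of the network size (Theorem 3).
- A growth rate $\rho$ separates finite from infinite optimal gain. If $\rho>1$, deterministic controllers need linearly many samples to avoid an exponential gain (Theorem 4).

Sections II and III give preliminaries and the problem. Section IV proves the main theorem. Section V treats dissipativity and local data, Section VI the growth rate, and Section VII two examples. Section VIII concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. The cone of symmetric positive semidefinite $T\times T$ matrices is $\mathbb S^T_+$.

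### B. Two matrix facts

The first fact is a known interpolation condition; see, e.g., [13]. We include a short proof.

**Proposition 1.** *Let $\alpha<\beta$ and $V,Y\in\mathbb R^{p\times T}$. There is a symmetric $M$ with $\alpha I\le M\le\beta I$ and $V=MY$ if and only if $(V-\alpha Y)^\top(\beta Y-V)\in\mathbb S^T_+$.*

*Proof.* If $V=MY$, the product equals $Y^\top(M-\alpha I)(\beta I-M)Y\in\mathbb S_+^T$.

Conversely, put $P=V-\alpha Y$, $Q=\beta Y-V$ and $S=P^\top(P+Q)$. Then $S$ is symmetric and $S\ge P^\top P$, so $\ker S\subseteq\ker P$. The symmetric matrix $\Omega=PS^\dagger P^\top$ satisfies $\Omega(P+Q)=P$ and $\Omega^2\le\Omega$, hence $0\le\Omega\le I$. Take $M=\alpha I+(\beta-\alpha)\Omega$. ∎

The second fact is the standard conditioning property of Haar measure. It holds because the constraint set below is a copy of the orthogonal group of the complement of the $a_j$.

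**Proposition 2.** *Let $O$ be uniformly distributed on a nonempty set $\{O\text{ orthogonal}:Oa_j=f_j,\ j\le r\}$. If a unit vector $f$ is orthogonal to all $f_j$, then $O^\top f$ is uniform on the unit sphere orthogonal to all $a_j$. For any fixed vector $a$, conditioning on $Oa$ or on $O^\top a$ leaves $O$ uniform on the set with that constraint added.*

## III. Problem Formulation

### A. System class

Let $\mathcal T$ be a finite set of types. A network of size $\mathbf k=(k_\tau)_{\tau\in\mathcal T}$ has $k_\tau\ge1$ subsystems of type $\tau$. We say *size $k$* when all $k_\tau$ equal $k$. Subsystem $i$ of type $\tau$ obeys

$$
\begin{aligned}
x_i(t+1)&=A_\tau x_i(t)+B_{1,\tau}u_i(t)+B_{2,\tau}v_i(t)+w_i(t),\\
y_i(t)&=C_\tau x_i(t)+D_{1,\tau}u_i(t)+D_{2,\tau}v_i(t),\\
z_i(t)&=\big(H_{1,\tau}x_i(t),\ H_{2,\tau}v_i(t-1)\big),\qquad v_i(-1)=0.
\end{aligned}\tag{1}
$$

Here $u_i$ is the control input, $w_i$ the disturbance and $z_i$ the measurement. Symbols without a subscript denote stacked signals and block diagonal matrices. The ports are coupled by

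$$v(t)=My(t),\tag{2}$$

where $M$ is constant and unknown. The matrices in (1) are known, except in Section V-B. Let $b$ be the largest value of $\dim x_i+\dim u_i+\dim v_i+\dim y_i$ over the types.

A *profile* of type $\tau$ is the vector in $\mathbb R^{k_\tau}$ that lists one scalar component of a signal over all subsystems of that type. A *mixing* $O=(O_\tau)$ is a family of linear maps $O_\tau:\mathbb R^{k_\tau}\to\mathbb R^{k'_\tau}$. It acts on a signal by applying $O_\tau$ to each profile of type $\tau$. Subsystems of one type share their matrices, so a mixing maps solutions of (1) to solutions of (1).

The prior knowledge is $M\in\mathcal M_{\mathbf k}$. We call such matrices *admissible*.

**Assumption 1.** Each $\mathcal M_{\mathbf k}$ is nonempty and compact, and:

1. if $M$ and $M'$ are admissible, so is $M\oplus M'$, which places the two networks side by side;
2. if $M$ is admissible and $O$ is a mixing of isometries into its profile spaces, then $O^\top MO$ is admissible;
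3. $I-D_2M$ is invertible for every admissible $M$.

Items 1 and 2 are a form of matrix convexity [14]. Item 3 is automatic if $D_2=0$. Our main case is

- **(a)** all symmetric $M$ with $\alpha I\le M\le\beta I$, where $\alpha<\beta$ and $\dim v_i=\dim y_i$.

Items 1 and 2 also hold for

- **(b)** one type and $M=M'\otimes I$, with $M'$ symmetric and $\alpha I\le M'\le\beta I$;
- **(c)** all $M$ with a given bound on $\|M\|$;
- **(d)** block diagonal combinations of these classes, acting on separate groups of ports.

### B. Data collection and available information

A *learner* with $\tilde N$ samples is designed for a given size $k$. Before operation, it adaptively chooses $\tilde N$ vectors $y$ and receives the exact products $My$. During operation, it chooses $u(t)$ as any measurable function of these samples and of $z(0),\dots,z(t)$. All its choices may depend on a random seed. If they do not, the learner is *deterministic*.

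When $D_2=0$, a learner can use its samples to simulate any network experiment of length $\tilde N$. Its information then includes data of the kind used in [1], recorded over a common window of that length.

A *linear law* $K$ is a local feedback

$$u_i(t)=\sum_{s=0}^{t}K_\tau(t,s)\,z_i(s)\tag{3}$$

on a finite horizon, with gains depending only on the type.

A *scheduled law* has finitely many modes $\sigma$, each with a probability $\pi_\sigma$, a length $L_\sigma\ge1$ and a linear law $K_\sigma$. An independent sequence of modes is drawn in advance and given to all subsystems. In a block of mode $\sigma$, every subsystem resets its clock, discards all earlier signals including $v_i(t-1)$, and applies $K_\sigma$ for $L_\sigma$ steps. A scheduled law uses no interconnection samples, no communication and no knowledge of $\mathbf k$.

### C. Control objective

Put $\ell(t)=\|x(t)\|^2+\|u(t)\|^2$. An *instance* is a pair $(M,d)$, with $M$ admissible and $d=(x(0),w)$ deterministic. The *gain* of a controller is the least $\gamma\in[1,\infty]$ such that

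$$\mathbb E\sum_{t\ge0}\ell(t)\le\gamma^2\Big(\|x(0)\|^2+\sum_{t\ge0}\|w(t)\|^2\Big)\tag{4}$$

for all instances with square-summable $w$. For a learner, (4) is required at its own size. For a scheduled law, it is required at all sizes.

Let $\gamma_{\rm c}(k,\tilde N)$ and $\gamma_{\rm d}$ be the infima of the gain over learners and over scheduled laws, respectively. Every scheduled law is a learner, so

$$\gamma_{\rm c}(k,\tilde N)\le\gamma_{\rm d}.\tag{5}$$

**Problem 1.** Determine the gap in (5) for large networks, and decide whether $\gamma_{\rm d}$ can be certified by local dissipativity conditions.

## IV. Optimality of Decentralized Linear Control

**Theorem 1.** *Let Assumption 1 hold and let $\tilde N_k/k\to0$. Then*

$$\lim_{k\to\infty}\gamma_{\rm c}(k,\tilde N_k)=\gamma_{\rm d},$$

*including the case $\gamma_{\rm d}=\infty$. Moreover, for each $\gamma<\gamma_{\rm d}$ there is $a>0$ such that, for all large $k$, every learner with gain at most $\gamma$ uses at least $ak$ samples.*

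The proof has three steps. We first find one finite-horizon instance that is hard for all linear laws. We then hide it in a large network, where any learner acts on it as a linear law. Finally, blocks of random length extend the comparison to the infinite horizon.

### A. An instance that is hard for all linear laws

Fix a horizon $N$, weights $a_t,a_t'\ge0$ and $\omega_t>0$, and define

$$J=\sum_{t=0}^N\big(a_t\|x(t)\|^2+a'_t\|u(t)\|^2\big),\qquad
\mathcal E(d)=\omega_0\|x(0)\|^2+\sum_{t=0}^{N-1}\omega_{t+1}\|w(t)\|^2 .$$

An instance $\mathcal I$ is a *unit instance* if $\mathcal E(d)=1$. Write $J(K,\mathcal I)$ for its cost under the law $K$, and put

$$J^*=\inf_\pi\ \sup_{\mathcal I}\ \mathbb E_{K\sim\pi}\,J(K,\mathcal I).\tag{6}$$

Here $\pi$ ranges over finitely supported distributions on linear laws, and $\mathcal I$ over unit instances of all sizes. Lemmas 1–3 also hold, with the same proofs, if all instances are required to have $w=0$.

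**Lemma 1.** *There are an integer $h$ and a unit instance $\mathcal I_0=(M_0,d_0)$ of size $h$ such that $J(K,\mathcal I_0)\ge J^*$ for every linear law $K$. Moreover, $\sup_{\mathcal I}J(K,\mathcal I)<\infty$ for each $K$.*

*Proof.* For a fixed instance, all closed-loop signals up to time $N$ are polynomials of degree at most $N+1$ in the finitely many entries of $K$. As $K$ varies, their profiles of each type therefore stay in a subspace of dimension at most $h$, where $h$ does not depend on the instance.

By adding decoupled subsystems with zero data, we may assume $k_\tau\ge h$. Let $O_\tau:\mathbb R^h\to\mathbb R^{k_\tau}$ be isometries whose ranges contain these subspaces. Along every closed-loop trajectory,

$$O^\top v=(O^\top MO)\,O^\top y .$$

Trajectories are unique by Assumption 1.3. Hence $(O^\top MO,O^\top d)$ is a unit instance of size $h$ with the same cost under every $K$. It thus suffices to consider unit instances of size $h$. These form a compact set on which each $J(K,\cdot)$ is continuous, which proves the last claim.

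For unit instances $(M,d)$ and $(M',d')$ and $\lambda\in[0,1]$, the pair

$$\big(M\oplus M',\ \sqrt\lambda\,d\oplus\sqrt{1-\lambda}\,d'\big)$$

is a unit instance. Under every $K$, its cost is the corresponding convex combination of the two costs. For finitely many laws $K_1,\dots,K_S$, the vectors $(J(K_\sigma,\mathcal I))_\sigma$ therefore form a compact convex subset of $\mathbb R^S$. The minimax theorem gives

$$\max_{\mathcal I}\min_\sigma J(K_\sigma,\mathcal I)=\min_\pi\max_{\mathcal I}\sum_\sigma\pi_\sigma J(K_\sigma,\mathcal I)\ge J^*.$$

So the closed sets $\{\mathcal I:J(K,\mathcal I)\ge J^*\}$ of unit instances of size $h$ have the finite intersection property. By compactness they have a common point. ∎

### B. Reduction of learners to linear laws

A *run* consists of the samples and the trajectory up to time $N$. Profiles of sample queries and of $u$ are called *emitted*. Profiles of sample answers and of $z$ are called *received*.

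**Lemma 2.** *Consider a run on an instance $(\bar M,\bar d)$. Let $\Psi$ be a mixing with $\|\Psi_\tau\|\le1$, $\Psi\bar M=M_0\Psi$ and $\Psi\bar d=\kappa d_0$. Suppose that every emitted profile of type $\tau$ lies in the sum of $\ker\Psi_\tau$ and the span of the previously received profiles of type $\tau$. Then the run has cost $J\ge\kappa^2J^*$.*

*Proof.* First, $\Psi$ annihilates all samples. Indeed, if it annihilates the earlier answers, then it annihilates the next query $y$ by hypothesis. It also annihilates the answer, since $\Psi\bar My=M_0\Psi y=0$.

Applying $\Psi$ to the trajectory gives a trajectory of $(M_0,\kappa d_0)$ with no larger cost. In it, each profile of $u(t)$ is a linear combination of profiles of $z(0),\dots,z(t)$ of the same type. The coefficients define a law (3) that generates this trajectory. Lemma 1 and homogeneity give the bound. ∎

The coefficients in this proof may depend on the whole run. This is harmless because $\mathcal I_0$ is hard for every law.

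**Lemma 3.** *Consider a learner of size $k$ with $\tilde N$ samples.*

1. *Let $k\ge h$, $m=\lfloor k/h\rfloor$ and $r=|\mathcal T|\,b\,(\tilde N+N+1)$. The supremum of $\mathbb EJ$ over unit instances of size $k$ is at least $(1-hr/m)J^*$.*
2. *If the learner is deterministic and $k\ge b(\tilde N+N+1)$, some unit instance of size $k$ has $J\ge J^*$.*

*Proof of 1.* Let $\bar M$ be the direct sum of $m$ copies of $M_0$ and any admissible matrix on the remaining subsystems. Let $\bar d$ equal $d_0$ on the first copy and zero elsewhere. Draw independent Haar orthogonal matrices $O_\tau\in\mathbb R^{k\times k}$, and run the learner on the unit instance $(O\bar MO^\top,O\bar d)$. By Fubini's theorem, it suffices to bound the average of $J$ over $O$ for each fixed seed.

Applying $O^\top$ gives a run on $(\bar M,\bar d)$ with the same cost. Call $O_\tau^\top f$ the *reference version* of a profile $f$, and list the emitted and received profiles in order of occurrence. An emitted profile is determined by the earlier profiles. The reference version of a received profile is determined by the earlier reference versions. Each step therefore reveals $O_\tau^\top a$ or $O_\tau a$ for a vector $a$ determined by the past. By Proposition 2 and induction, given the past, the $O_\tau$ are independent and uniform subject to mapping the earlier reference versions to the earlier profiles.

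Consider the $j$-th emitted profile, and let $\mathcal S$ be the span of the earlier reference versions of its type. Given the past, its reference version is a vector of $\mathcal S$ plus a multiple of a uniform unit vector $\xi\in\mathcal S^\perp$. Using auxiliary randomness, multiply $\xi$ by a chi-distributed length with $\dim\mathcal S^\perp$ degrees of freedom, and add a standard Gaussian vector of $\mathcal S$. Call the result $g_j$. If the multiple is zero, let $g_j$ be a fresh standard Gaussian vector.

Each $g_j$ is standard Gaussian in $\mathbb R^k$ given the past, so the $g_j$ are independent. There are at most $r$ of them. By induction, every emitted reference profile lies in the span of the $g_j$ and the previously received reference profiles of its type.

For $f\in\mathbb R^k$, let $f^{(l)}\in\mathbb R^h$ be its restriction to the $l$-th copy. Define

$$\mathcal U=\Big\{e\in\mathbb R^m:\ \sum_{l=1}^m e_l\,g_j^{(l)}=0\ \text{ for all }j\Big\}.$$

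Then $\dim\mathcal U\ge m-hr$. Choose $e\in\mathcal U$ with $\|e\|\le1$ that maximizes $e_1$. Then $e_1^2$ is the first diagonal entry of the orthogonal projector onto $\mathcal U$. The distribution of $\mathcal U$ is invariant under permutations of coordinates, so $\mathbb Ee_1^2\ge1-hr/m$.

For every type, set $\Psi_\tau f=\sum_le_lf^{(l)}$. This map is a contraction and annihilates all $g_j$. It satisfies $\Psi\bar M=M_0\Psi$ and $\Psi\bar d=e_1d_0$. Lemma 2 gives $J\ge e_1^2J^*$ almost surely, and averaging proves the claim.

*Proof of 2.* Let $\bar M=M_0\oplus M_1$, with $M_1$ admissible of size $k$, and let $\bar d=d_0\oplus0$. We run this reference instance against the learner. Profiles are translated by isometries $O_\tau$ from subspaces of $\mathbb R^k$ into $\mathbb R^h\oplus\mathbb R^k$. Initially their domains are $\{0\}$, and they are extended by two rules.

- If the learner emits a profile outside the domain, take its normalized component orthogonal to the domain. Map it to a unit vector of $\{0\}\oplus\mathbb R^k$ orthogonal to the current range. Such a vector exists because the range has dimension less than $k$.
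- If the learner is to receive a reference profile outside the range, extend $O_\tau$ so that the range contains it. The learner always receives the preimage.

The samples and the signals $x,u,v,y$ of the reference run have at most $b(\tilde N+N+1)\le k$ profiles of each type. Their span contains the profiles of $z$ and $w$, and contains the current range. All extensions are therefore possible. After the run, extend each $O_\tau$ to an isometry on $\mathbb R^k$ whose range contains this span.

As in Lemma 1, $O^\top$ maps the reference run to a run on the unit instance $(O^\top\bar MO,O^\top\bar d)$ with the same cost. This run reproduces everything the learner emitted and received, so it is the learner's actual run. Lemma 2 applies to the reference run, with $\Psi$ the projection onto the first summand and $\kappa=1$. ∎

### C. Passage to the infinite horizon

For a scheduled law, let $L$ be the random block length, $N=\max_\sigma L_\sigma$ and $q_t=\mathbb P(L>t)$. Run every mode from the same $x(0)$ with the same $w$, and index the signals by $\sigma$. For $c>0$ and $\eta\ge0$, define

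$$
\mathcal Q=\sum_\sigma\pi_\sigma\Big[\sum_{t<L_\sigma}\ell_\sigma(t)+c\|x_\sigma(L_\sigma)\|^2\Big],\qquad
\mathcal P=c\|x(0)\|^2+\sum_{t<N}(cq_t+\eta)\|w(t)\|^2.\tag{7}
$$

**Lemma 4.** *If $\mathcal Q\le\mathcal P$ for all instances, the gain is at most $(c+N\eta)^{1/2}$. Moreover, for $w=0$, $\mathbb E\|x(t)\|^2$ decays exponentially, uniformly over all admissible networks.*

*Proof.* Let $0=t_0<t_1<\cdots$ be the block starts, and let $p_s$ be the probability that $s$ is one of them. Apply $\mathcal Q\le\mathcal P$ at each $t_j$, conditionally on the earlier modes, and sum over $j$. The terms $c\,\mathbb E\|x(t_j)\|^2$ telescope, giving

$$\mathbb E\sum_t\ell(t)\le c\|x(0)\|^2+\sum_s\|w(s)\|^2\sum_{t<N}p_{s-t}(cq_t+\eta).$$

Time $s$ lies in exactly one block, so $\sum_tp_{s-t}q_t=1$. Also $\sum_{t<N}p_{s-t}\le N$. This proves the gain bound.

For $w=0$, the inequality $\ell(0)\ge\|x(0)\|^2$ gives $c\ge1$ and $\mathbb E\|x(t_j)\|^2\le(1-1/c)^j\|x(0)\|^2$. Time $t$ lies in a block with index $j\ge\lfloor t/N\rfloor$. By the last claim of Lemma 1, $\|x(t)\|^2\le C\|x(t_j)\|^2$ in that block, with $C$ independent of the network. Summing over $j\ge\lfloor t/N\rfloor$ proves the decay. ∎

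**Lemma 5.** *Suppose that $\tilde N_k/k\to0$ and $\liminf_k\gamma_{\rm c}(k,\tilde N_k)<\gamma<\infty$. For every $\varepsilon>0$, there are a scheduled law and $c,\eta>0$ such that*

$$(1+\varepsilon)\mathcal Q\le\mathcal P\ \text{ for all instances},\qquad c+N\eta\le(1+\varepsilon)^4\gamma^2.\tag{8}$$

*Proof.* Put $c=(1+\varepsilon)^3\gamma^2$. Choose $\delta\in(0,1)$ with $c(1-\delta)/\delta\le\varepsilon$. Then choose $N$ so that $\nu=c\delta^{N-1}$ satisfies $N\nu\le\varepsilon$. Set $\omega_t=\delta^t+\nu$ for $0\le t\le N$, set $\omega_{N+1}=0$, and take $J=\sum_{t\le N}\omega_t\ell(t)$.

For some $\gamma_1<\gamma$ and infinitely many $k$, there is a learner with $\tilde N_k$ samples and gain at most $\gamma_1$. By causality, it satisfies

$$\mathbb E\sum_{t\le s}\ell(t)\le\gamma_1^2\Big(\|x(0)\|^2+\sum_{t<s}\|w(t)\|^2\Big),\qquad 0\le s\le N.$$

Multiplying by $\omega_s-\omega_{s+1}\ge0$ and summing gives $\mathbb EJ\le\gamma_1^2\mathcal E(d)$. In Lemma 3.1, $h$ and $N$ are fixed, so $hr/m\to0$ as $k\to\infty$. Hence $J^*\le\gamma_1^2$. By (6), some finitely supported distribution on linear laws satisfies $\mathbb EJ\le\gamma^2\mathcal E(d)$ for all instances of all sizes.

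Draw a law from this distribution. Independently draw $L\in\{1,\dots,N\}$ with $q_t=\delta^t$ for $t<N$. This defines a scheduled law. We have $\mathbb P(L=t)=\delta^{t-1}(1-\delta)$ for $1\le t<N$, and $\mathbb P(L=N)=\delta^{N-1}$. Therefore

$$q_t+c\,\mathbb P(L=t)\le(1+\varepsilon)\omega_t,\qquad0\le t\le N.$$

With $\eta=c\nu$, it follows that

$$\mathcal Q\le(1+\varepsilon)\,\mathbb EJ\le(1+\varepsilon)\gamma^2\Big[(1+\nu)\|x(0)\|^2+\sum_{t<N}(q_t+\nu)\|w(t)\|^2\Big]\le\frac{\mathcal P}{1+\varepsilon}.$$

Finally, $c+N\eta=c(1+N\nu)\le(1+\varepsilon)^4\gamma^2$. ∎

*Proof of Theorem 1.* Lemmas 4 and 5 give $\gamma_{\rm d}\le\liminf_k\gamma_{\rm c}(k,\tilde N_k)$. Together with (5), this proves the limit. If the last claim failed, there would be sizes $k_j\to\infty$ and learners with gain at most $\gamma$ using fewer than $k_j/j$ samples. This contradicts the limit. ∎

*Scope of Theorem 1.* Assumption 1 excludes prior knowledge of signs or of sparsity between individual subsystems. A scheduled law for class (a) keeps its guarantee on the sparse or diffusive matrices in that class, but we do not claim that it is optimal for those smaller sets. If neighbor sets are known, as in [1], our lower bounds for class (a) apply to any network containing a fully connected group with $k$ subsystems of each type. To see this, take $M=\alpha I$ outside the group.

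*Comparison with other works.* The construction in Lemma 3.2 is the resisting oracle of Nemirovsky [15]. Random rotations are used in [16] to reduce adaptive matrix-vector queries to block Krylov methods. Chen and Hazan [12] use both ideas to prove exponential lower bounds for control on particular instances. Lemma 1 is a minimax argument in the spirit of Yao's principle. Its role here rests on the fact that a mixture of networks is again a network. This yields an instance whose hardness equals the best decentralized performance, so that upper and lower bounds match for every choice of the matrices in (1). Information limits of distributed stability certificates, rather than of controllers, are studied in [17].

## V. Dissipativity-Based Data-Driven Design

### A. Local certificates are lossless

Consider class (a), a scheduled law and a single subsystem $i$. Choose $x_i(0)$, $w_i$ and, for each mode, an arbitrary port input $v_{i,\sigma}(t)$, $t<L_\sigma$. Collect these inputs as the $T=\sum_\sigma L_\sigma$ columns of a matrix $V_i$, and the resulting outputs in $Y_i$. Let $\mathcal Q_i$ and $\mathcal P_i$ be the expressions (7) for this subsystem alone.

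**Definition 1.** Let $\Pi\in\mathbb R^{T\times T}$ satisfy $\Pi+\Pi^\top\ge0$. The scheduled law is *$(\Pi,c,\eta)$-dissipative* if, for each type and all $x_i(0),w_i,V_i$,

$$\mathcal Q_i\le\mathcal P_i+s(V_i,Y_i),\qquad s(V,Y)=\operatorname{tr}\big[\Pi\,(V-\alpha Y)^\top(V-\beta Y)\big].\tag{9}$$

This is a dissipation inequality over one block, with storage function $c\|x_i\|^2$. Its supply rate may couple different times and modes. For a given law, (9) consists of one linear matrix inequality in $(\Pi,c,\eta)$ per type, regardless of the network size.

**Theorem 2.** *For class (a) under Assumption 1,*

$$\gamma_{\rm d}^2=\inf\{c+N\eta:\ \text{some scheduled law with maximal length }N\text{ is }(\Pi,c,\eta)\text{-dissipative}\},$$

*where $\inf\emptyset=\infty$.*

*Proof.* In a network, the stacked matrices satisfy $V=MY$. Proposition 1 gives $\sum_is(V_i,Y_i)\le0$. Summing (9) yields $\mathcal Q\le\mathcal P$, so $\gamma_{\rm d}^2\le c+N\eta$ by Lemma 4.

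Conversely, let $\gamma_{\rm d}<\gamma<\infty$ and $\varepsilon>0$. By (5) and Lemma 5, some scheduled law satisfies (8). It suffices to find $\Pi$ for this law. For $\phi_i=(x_i(0),w_i,V_i)$, put

$$R_i=(V_i-\alpha Y_i)^\top(\beta Y_i-V_i).$$

Let $\mathcal C$ be the convex hull of the pairs $(\mathcal Q_i-\mathcal P_i,R_i)$, over all types and all $\phi_i$ of unit norm. This set is compact.

Suppose that $\mathcal C$ meets $[0,\infty)\times\mathbb S_+^T$. The pairs are quadratic in $\phi_i$, so there are finitely many subsystems, with $\phi_i$ not all zero, such that

$$\sum_i(\mathcal Q_i-\mathcal P_i)\ge0,\qquad\sum_iR_i\in\mathbb S^T_+ .$$

Add subsystems with $\phi_i=0$ if a type is missing. Proposition 1 gives an admissible $M$ with $V=MY$. These signals are therefore the closed-loop signals of one instance in all modes. By (8), $\mathcal P=0$, so $x(0)=0$ and $w=0$. Uniqueness of trajectories gives $V=0$, a contradiction.

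Strict separation now provides $\lambda\ge0$ and $\Pi$ such that $\operatorname{tr}(\Pi R)\ge0$ on $\mathbb S^T_+$, and $\lambda q+\operatorname{tr}(\Pi R)<0$ for all $(q,R)\in\mathcal C$. The first property means $\Pi+\Pi^\top\ge0$. By compactness we may increase $\lambda$ slightly, and then rescale to $\lambda=1$. The second property becomes (9). ∎

The supply rate is a finite-horizon form of the $(D,G)$-scaling, and the separation step follows the pattern of losslessness results such as [18]. Combined with Theorem 1, it shows that in large networks these certificates lose nothing against any learner with $o(k)$ samples.

### B. Design from noisy local data

We now let all subsystems be different and only approximately known. Consider class (a), state feedback $z_i=x_i$, and $\mu=\max\{|\alpha|,|\beta|\}$. Let $\mathcal L$ be a set of models

$$\theta=\begin{bmatrix}A&B_1&B_2\\C&D_1&0\end{bmatrix}$$

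of common dimensions, with $\|\theta\|\le R$.

**Theorem 3.** *Suppose that, for every finite set of types in $\mathcal L$, deterministic learners with $o(k)$ samples achieve gain at most $\gamma<\infty$ for all $k$. Let $0<\varepsilon<1$, $\gamma'>\gamma/(1-\varepsilon)$ and*

$$\delta=\frac{\varepsilon}{3\gamma(1+2\mu R)}.$$

*Then there are a finite set $\mathcal T\subseteq\mathcal L$ and a scheduled law for $\mathcal T$ with the following property. Consider any network with models $\theta_i\in\mathcal L$ and fixed estimates satisfying $\|\hat\theta_i-\theta_i\|\le\delta$. If each subsystem uses the gains of the type nearest to $\hat\theta_i$, then (4) holds with $\gamma'$ for every $M$ in class (a).*

*Proof.* Let $\mathcal T$ be a finite $\delta$-net of $\mathcal L$. The type chosen by subsystem $i$ is within $2\delta$ of $\hat\theta_i$, and hence within $3\delta$ of $\theta_i$. With $\zeta=(x,u)$, a network evolves as

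$$x(t+1)=\big([A\ \ B_1]+B_2M[C\ \ D_1]\big)\zeta(t)+w(t).$$

The true network is therefore the network of the chosen types with an additional term $\Delta\zeta(t)$, where

$$\|\Delta\|\le3\delta(1+2\mu R)=\varepsilon/\gamma .$$

Give each type a second port, with output $(x_i,u_i)$ and with an input added to $x_i(t+1)$. Couple these ports by an arbitrary $\Delta$ with $\|\Delta\|\le\varepsilon/\gamma$. This is a class of the form (d). It satisfies Assumption 1 and contains all the true networks.

Run the given deterministic learners on the enlarged class, querying only the first port. Each trajectory is a trajectory of the original class with disturbance $w+\Delta\zeta$. By causality, the $\ell_2$-norm on any interval $[0,t]$ satisfies

$$\|\zeta\|_{[0,t]}\le\gamma\|d\|+\varepsilon\|\zeta\|_{[0,t]},$$

where $\|d\|^2=\|x(0)\|^2+\sum_s\|w(s)\|^2$. These learners thus have gain at most $\gamma/(1-\varepsilon)$. Theorem 1, applied to the enlarged class, provides the scheduled law. ∎

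*Required local data.* In the notation of [1], let $Z_i$ stack the local data matrices $X_i,U_i,V_i$, so that $\begin{bmatrix}X_i^+\\Y_i\end{bmatrix}=\theta_iZ_i+W_i$. If $Z_i$ has full row rank, the least-squares estimate has error $W_iZ_i^\dagger$. It is therefore enough that

$$\|W_i\|\le\delta\,\sigma_{\min}(Z_i).$$

The table of gains is fixed before deployment, and each subsystem selects its entry from its own data.

## VI. The Threshold for Size-Independent Gain

Let $c_N$ be the value (6) for $J=\|x(N)\|^2$, $\mathcal E=\|x(0)\|^2$ and $w=0$. Concatenating independently drawn laws shows that $c_{N+N'}\le c_Nc_{N'}$. By Fekete's lemma,

$$\rho:=\lim_{N\to\infty}c_N^{1/(2N)}=\inf_{N\ge1}c_N^{1/(2N)}.$$

**Theorem 4.** *Let Assumption 1 hold.*

1. *$\gamma_{\rm d}<\infty$ if and only if $\rho<1$. In particular, if $\rho\ge1$ and $\tilde N_k=o(k)$, then $\gamma_{\rm c}(k,\tilde N_k)\to\infty$.*
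2. *Every deterministic learner of size $k$ with $\tilde N$ samples has gain at least $\rho^{\lfloor k/b\rfloor-\tilde N-1}$, whenever the exponent is positive.*
3. *For class (b) with $D_2=0$, if $\rho<1$, then a scheduled law with a single mode has finite gain. Such a law is deterministic and periodic.*

*Proof.* 1. If $\gamma_{\rm d}<\infty$, Lemmas 4 and 5 give a scheduled law with uniform exponential mean-square decay. On any finite horizon, this law is a finitely supported distribution on linear laws. Hence $c_N<1$ for some $N$, and $\rho<1$.

Conversely, let $\rho<1$. Choose $N$ and a distribution on laws such that $\mathbb E\|x(N)\|^2\le\vartheta^2\|x(0)\|^2$ for $w=0$, with $\vartheta<1$. Use it in blocks of length $N$. Put $X_j=(\mathbb E\|x(jN)\|^2)^{1/2}$, and let $W_j$ be the norm of $w$ on block $j$. Minkowski's inequality and the last claim of Lemma 1 give

$$X_{j+1}\le\vartheta X_j+CW_j .$$

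The same claim bounds the expected cost of block $j$ by $C(X_j^2+W_j^2)$. The constant $C$ is independent of the network, so summation gives a finite gain. The statement about $\gamma_{\rm c}$ follows from Theorem 1.

2. Put $N=\lfloor k/b\rfloor-\tilde N-1$. Lemma 3.2 gives an instance with $w=0$, $\|x(0)\|=1$ and $\|x(N)\|^2\ge c_N\ge\rho^{2N}$.

3. For one subsystem with $M'=\lambda$ and $w=0$, write $x(N)=\Phi_K(\lambda)x(0)$. Since $D_2=0$, the entries of $\Phi_K$ are polynomials of degree at most $N$ in $\lambda$.

Let $n=\dim x_i$, fix $\vartheta\in(\rho,1)$, and take $N$ large. Some distribution on laws satisfies $\mathbb E\|\Phi_K(\lambda)\|_F^2\le n\vartheta^{2N}$ for all $\lambda\in[\alpha,\beta]$. Integrating against the arcsine probability measure $\mathsf m$ of this interval gives one $K$ with $\int\|\Phi_K\|_F^2\,d\mathsf m\le n\vartheta^{2N}$.

The orthonormal polynomials of $\mathsf m$ are $1$ and $\sqrt2\,T_j$, $j\ge1$, where the $T_j$ are the Chebyshev polynomials of $[\alpha,\beta]$ and $|T_j|\le1$ there. The Cauchy–Schwarz inequality gives

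$$\max_{\lambda\in[\alpha,\beta]}\|\Phi_K(\lambda)\|_F^2\le(2N+1)\,n\,\vartheta^{2N}<1$$

for large $N$. Orthogonal diagonalization of $M'$ shows that $K$ contracts the state of every admissible network by a common factor over $N$ steps. The argument of part 1 applies to this single law. ∎

Periodic control of an uncertain scalar gain goes back to [19]. Its relation to lower bounds in optimization is studied in [20].

## VII. Examples

*One type.* Consider class (a) and the scalar subsystem

$$x_i(t+1)=u_i(t)+v_i(t)+w_i(t),\qquad y_i=x_i,\qquad z_i(t)=(x_i(t),v_i(t-1)).$$

Put $\kappa=(\beta-\alpha)/4$. For every linear law, $\Phi_K$ is a monic polynomial of degree $N$. Its coefficient of $T_N$ is $2\kappa^N$, so $\int\Phi_K^2\,d\mathsf m\ge2\kappa^{2N}$. The three-term Chebyshev recurrence is a linear law that realizes $\Phi_K=2\kappa^NT_N$. Hence

$$2\kappa^{2N}\le c_N\le4\kappa^{2N},\qquad\rho=\frac{\beta-\alpha}{4}.$$

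Static local gains without interconnection data require $\beta-\alpha<2$, as the choices $M=\alpha I$ and $M=\beta I$ show. Periodic local controllers without such data achieve a size-independent gain exactly when $\beta-\alpha<4$. No learner with $o(k)$ samples extends this range.

For $\beta-\alpha>4$, deterministic learners have gain at least $\kappa^{\lfloor k/4\rfloor-\tilde N-1}$. On the other hand, $k$ samples identify $M$, and then $u=-Mx$ has a size-independent gain. So the linear order of the sample bound in Theorem 1 cannot be improved.

*Two types.* Let $[\alpha,\beta]=[-\mu,\mu]$, and add a second type in which $v_i$ enters with the opposite sign. Each type alone has $\rho=\mu/2$. Together they have $\rho=\mu$.

Indeed, $u=0$ gives $c_N\le\mu^{2N}$. For the reverse bound, let $R_1,R_2$ be the two generating reflections in the regular representation of a dihedral group of sufficiently large order. Both are symmetric orthogonal matrices. Choose orthonormal coordinates in which $R_1$ is diagonal, and let its signs assign the types. Take $M=\mu R_2$, and let $x(0)$ be the unit vector of the identity element.

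Each gain of a linear law is a combination of $I$ and $R_1$. Thus $x(N)$ equals $\mu^N(R_1R_2)^Nx(0)$ plus a combination of words with fewer than $N$ letters $R_2$, applied to $x(0)$. These words represent group elements other than $(R_1R_2)^N$, so their contributions are orthogonal to the first term. Hence $c_N\ge\mu^{2N}$.

For $1<\mu<2$, networks of either type alone admit a size-independent gain without interconnection data. Mixed networks force an exponential gain on every deterministic learner with $o(k)$ samples.

## VIII. Conclusions

When only spectral bounds on a symmetric interconnection are known, centralization, nonlinearity, adaptation and sublinearly many samples give no asymptotic improvement in worst-case mean-square gain over randomly scheduled local linear control. Local dissipation inequalities certify the optimal gain arbitrarily closely. Improving on it takes a number of samples proportional to the network size.

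These are existence results. The joint search over laws and supply rates in (9) is not a convex program, and we give no efficient synthesis algorithm. We do not know whether the shared random schedule can be removed beyond the case of Theorem 4.3. Priors with sign or sparsity constraints also lie outside the optimality statements.
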